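# One Static Wire per Segment: A Simple Simulation of Meshes with Reconfigurable Row/Column Buses

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper gives a short proof of Matsumae's theorem that the $n \times n$ mesh with separable buses (MSB) slows down by a factor of only $O(\log^2 n)$ when its buses can no longer be reconfigured. As in that theorem, each bus has $\lceil \log n \rceil$ wires, the wires may be partitioned separately in advance, and processors can detect idle buses and write conflicts. We give every segment of the reconfigurable bus a static wire segment of its own and perform the broadcast there. The proof uses no recurrence, no pipelining, and no earlier simulation result. It gives slowdown $O(\log n)$, matching the stronger bound previously obtained by pipelining.

## I. INTRODUCTION

Reconfigurable buses let a processor array choose a new communication pattern at every step, and many fast algorithms rely on this ability [10]. It is natural to ask how much time is lost when the pattern must be fixed in advance.

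We consider this question for two models. In the *mesh with separable buses* (MSB), each row and column has one bus, which the processors cut into segments at run time. In the *mesh with multiple partitioned buses* (MMPB), each row and column has $L$ buses, which are cut once and for all.

For constant $L$ and word-wide buses, Matsumae [5] showed that the optimal cost of simulating one step of the $n \times n$ MSB on the $n \times n$ MMPB is $\Theta(n^{1/(2L+1)})$. In [7], he treated the $\lceil \log n \rceil$ wires of an MSB bus as separate static one-bit buses and obtained slowdown $O(\log^2 n)$. That proof reduces broadcasting to connected-component labeling and solves the labeling problem by a three-phase recursion. It calls the single-bus simulations of [8] as subroutines, bounds the cost by induction on $L$, and handles write conflicts by a further labeling. The better bound $O(\log n)$ was obtained in [6] through extensive pipelining. We rely on the account of [6] given in [7], which presents its own argument as much the simpler of the two.

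In this paper, we prove the $O(\log n)$ bound, and hence the theorem of [7], directly and in the same model. Cut the $k$-th wire into blocks of length $2^k$, and assign each segment of the MSB bus to the smallest block containing it. The segment crosses the middle of that block, so no other segment is assigned there. Processors find their blocks with two one-bit signals per wire. Each word then goes straight from sender to receivers over a single static wire. No labels are computed and no data are relayed between levels, so both the recursion and the need for pipelining disappear.

The ingredients have precedents. Splitting a bus into its wires and sending words bit by bit are taken from [7]. Assigning an interval to the highest tree node whose midpoint it crosses is the rule of the interval tree [1]; see also the fork nodes of [4]. Placing connections on prefabricated wire segments is the subject of segmented channel routing [3]. Our signals follow the pattern of Sklansky's prefix circuit [9]. El-Boghdadi et al. [2] carry out the communications of a segmentable bus on a binary tree, but their tree has reconfigurable switches. Our contribution is the short proof; the bound itself is not new.

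Section II fixes the models and the static partition. Section III gives the simulation and its proof, and Section IV closes with some remarks.

## II. PRELIMINARIES

### A. Models

We use the models of [7]. Let $n \ge 2$, and from now on let $L = \lceil \log_2 n \rceil$. An $n \times n$ mesh is a synchronous grid of processing elements (PEs). Each PE knows its coordinates and has $L$-bit words. A step consists of communication with grid neighbors, a broadcast sub-step, and local computation.

In the *word-model MSB*, each row and column has a bus of $L$ wires, which carries one word per step. On each of its two buses, a PE has a switch with a read/write port on either side. In the broadcast sub-step, each PE sets its switches, the open switches cut the buses into *segments*, and the ports write to and read from their segments.

In the *bit-model MMPB*$^{\langle L\rangle}$, each row and column has $L$ one-bit buses and no switches. Each bus is partitioned in advance by a fixed length, with the last piece ending at the mesh boundary. A PE may write to only one bus per step. Our algorithm also reads only one bus per PE per step.

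In both models, a reader receives $\phi$ if nothing is written on its piece of the bus, $v$ if all writers write the same value $v$, and the conflict symbol $\perp$ otherwise.

As in [7], running the MSB *without reconfiguration* means partitioning each of its wires once, independently of the program and the input, and using the wires as one-bit buses. The result is a bit-model MMPB$^{\langle L\rangle}$ with no added wires.

### B. Blocks and Hosts

Consider one row $P_0, \dots, P_{n-1}$. For $0 \le k \le L$, a *level-$k$ block* consists of the PEs $P_j$ with a given value of $\lfloor j/2^k \rfloor$. Level-0 blocks are single PEs, and the level-$L$ block is the whole row. For $1 \le k \le L$, we partition the $k$-th wire by length $2^k$, so that **each level-$k$ block has its own one-bit bus**.

For $k \ge 1$, the *left half* and *right half* of a level-$k$ block consist of its PEs with $\lfloor j/2^{k-1} \rfloor$ even and odd, respectively. For $i<j$, let $h(i,j)$ be the lowest level at which $P_i$ and $P_j$ share a block. Each nonempty half is a block of the level below, so

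$$h(i,j)=k \iff P_i \text{ is in the left half and } P_j \text{ in the right half of one level-}k\text{ block.} \tag{1}$$

Now fix the switch setting to be simulated. Call $P_j$ a *delimiter* if its switch is open or $j \in \{0,n-1\}$. An open switch at an end of the row isolates the outer port. Such a port just reads what it writes, and we ignore it. Every other segment runs from a delimiter $P_a$ to the next delimiter $P_b$, and we denote it by $[a,b]$. Its *host* is the level-$h(a,b)$ block containing $P_a$ and $P_b$ (Fig. 1). The bus of the host reaches all of $P_a, \dots, P_b$.

```
PE        0   1   2   3   4   5   6   7
segments  |---W---|-----X-----|-Y-|-Z-|

level 3   o=============X=============o
level 2   o=====W=====o   o=====Y=====o
level 1   o===o   o===o   o===o   o=Z=o
```

Figure 1. Four segments and their hosts, for $n=8$ with open switches at $P_2$, $P_5$, and $P_6$.

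## III. SIMULATION ALGORITHM

We first show that hosts are never shared and are easy to find. We then broadcast on them.

### A. Finding a Private Bus

**Lemma 1** *Distinct segments have distinct hosts.*

Proof: By (1), a segment has one end in each half of its host. It therefore includes the piece of the MSB bus between the last PE of the left half and the first PE of the right half. Only one segment includes that piece. ∎

**Lemma 2** *In $2L$ steps, every PE can find the host of the segment of each of its ports.*

Proof: A PE lies in just one block of each level, so it suffices to find the level of the host. For $k=1,\dots,L$, execute the following step in all level-$k$ blocks at once:

> The delimiters in the left half write 1 on the bus of the block, and the PEs in the right half read it.

For $j>0$, let $\lambda_j$ be the first $k$ at which $P_j$ reads something other than $\phi$. By (1), $\lambda_j$ is the minimum of $h(i,j)$ over the delimiters $P_i$ with $i<j$. Blocks are intervals, so the nearest such delimiter attains the minimum. Repeat the $L$ steps with left and right exchanged, and define $\rho_j$ for $j<n-1$ in the same way.

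For a segment $[a,b]$, we thus have $\lambda_j=h(a,j)$ when $a<j\le b$, and $\rho_j=h(j,b)$ when $a\le j<b$. Hence

$$h(a,b)=\begin{cases}\rho_j & \text{if } j=a,\\ \lambda_j & \text{if } j=b,\\ \max(\lambda_j,\rho_j) & \text{if } a<j<b.\end{cases}$$

The last case holds because $P_a$ and $P_b$ share a level-$k$ block exactly when both lie in the level-$k$ block of $P_j$. From its index and its own switch, $P_j$ knows which case applies to each of its ports. ∎

### B. Broadcasting on the Private Bus

**Lemma 3** *Once the hosts are known, the broadcasts along a row can be simulated in $4L$ steps.*

Proof: A one-bit bus performs a word broadcast in $L$ steps, with all writers sending their $t$-th bits in step $t$. A reader reports $\phi$ if the bus stays idle, $\perp$ if some step gives $\perp$, and the received word otherwise. This is correct because two words differ exactly when they differ in some bit.

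The two ports of a PE may have different hosts, so we let them take turns. For each of the four pairs $(x,y)\in\{\text{left},\text{right}\}^2$, perform one word broadcast:

> Every PE sends the word of its $x$ port, if any, on the host of that port, and listens on the host of its $y$ port.

By Lemma 1, different segments do not interfere. Each port therefore obtains two results, one for the words written by the left ports of its segment and one for those written by the right ports. If one result is $\phi$, it takes the other. If they are equal, it takes their common value. Otherwise it takes $\perp$. This is exactly what the port would read on the MSB. ∎

We can now state the main theorem, which contains Theorem 1 of [7].

**Theorem 1** *For every $n\ge2$, the $n\times n$ bit-model MMPB$^{\langle\lceil\log_2 n\rceil\rangle}$ with partition lengths $2,4,\dots,2^{\lceil\log_2 n\rceil}$ simulates any step of the $n\times n$ word-model MSB in $O(\log n)$ steps. Thus the word-model MSB runs without reconfiguration with slowdown $O(\log n)$, and in particular $O(\log^2 n)$.*

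Proof: Each PE performs the neighbor communication of the MSB step and computes the switch settings and words it would use. All rows then apply Lemmas 2 and 3 in parallel, after which all columns do the same. Finally, each PE performs the local computation of the MSB step. The total is $2(2L+4L)+O(1)=O(\log n)$ steps. ∎

## IV. CONCLUDING REMARKS

The simulation rests on one fact: however the switches are set, the fixed partition into blocks already contains a private bus for every segment. Finding these buses takes $O(\log n)$ steps, and so does sending a word. The two costs add rather than multiply because no word is sent until its bus is known. The algorithm is deterministic and uses $O(1)$ extra words per PE.

The proof also works if, in both models, any two simultaneous writes count as a conflict even when their values agree. Lemma 2 only tests whether a bus is idle, and in Lemma 3 a port then takes $\perp$ whenever neither result is $\phi$.

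Our argument uses all $\lceil\log_2 n\rceil$ wires, as the theorem allows. It does not address the separate trade-off for fewer buses studied in [5, 7].
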